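# Worst-case rates for deconvolving distribution functions and their jumps under local conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=Y+Z$, where the error $Z$ is independent of $Y$ and has a known characteristic function $\Phi_Z$. Mynbaev, Martins-Filho and Brown (2026) estimate values, interval probabilities and jumps of the distribution function $F_Y$ without global smoothness. Suppose the mass within distance $u$ of the target point, apart from a target jump, is $O(u^s)$. Their mean squared error rates then approach $n^{-s/(s+\rho)}$, by proofs that use only the bound $|\Phi_Z(t)|\gtrsim(1+|t|)^{-\rho}$ on the error. This is slower than the classical deconvolution rate, but we show that it is the exact minimax rate for one such error.

More generally, consider errors with $(1+|t|)^{-\rho}\lesssim|\Phi_Z(t)|\lesssim(1+|t|)^{-\gamma}$, where $0\le\gamma\le\rho$. For all three functionals, the slowest minimax rate is $n^{-2s/(2s+2\rho-\min\{\gamma,1\})}$, with $n/\log n$ in place of $n$ when $\gamma=1$. For $F_Y(x)$ we also find the worst-case exponent under a global Hölder condition of order at most $\min\{s,1\}$, and show that it is attained with $Y$ and $Z$ bounded. For Beta$(a,b)$ errors with $0<a<b<1$ we obtain exact rates for jumps and, outside one boundary case, for $F_Y(x)$. The latter can depend on $b$, although $|\Phi_Z(t)|\asymp(1+|t|)^{-a}$.

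**Keywords and phrases.** Measurement error; deconvolution; minimax lower bounds; jumps of distribution functions; concentration functions.

**MSC 2020:** Primary 62G05, 62C20; secondary 62G20, 60E10.

## 1 Introduction

Suppose we observe $n$ independent copies of $X=Y+Z$, where $Y$ and $Z$ are independent and the distribution of $Z$ is known. Given points $x<y$, we wish to estimate $F_Y(x)$, the interval probability $F_Y(x,y):=F_Y(y)-F_Y(x)$, or the jump $p_x:=P(Y=x)$. We ask how accurately this can be done when the only regularity available is a local bound
$$
P(0<|Y-x|\le u)\le Lu^s\qquad\text{for all }u>0. \tag{1}
$$
The bound is vacuous for $u\ge L^{-1/s}$, and it allows any number of atoms away from $x$.

The established theory relies on global smoothness. If $|\Phi_Z(t)|$ decays like $|t|^{-\rho}$ and a bandwidth $h$ produces a bias of order $h^s$, the familiar mean squared error (MSE) for $F_Y(x)$ is
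$$
n^{-2s/(2s+(2\rho-1)_+)}, \tag{2}
$$
up to a logarithm at $\rho=1/2$. We call (2) the classical rate. Lower bounds of this form go back to Fan (1991), and matching upper and lower bounds appear in Hall and Lahiri (2008) and Dattner, Goldenshluger and Juditsky (2011). Gugushvili, van Es and Spreij (2011) obtain a rate of the same form for a single atom when $\rho>1$. These upper bounds are derived under assumptions that give $X$ a bounded density. Dattner et al. (2011) also give upper bounds for rough Sobolev classes, where boundedness can fail, but no matching lower bounds. We do not treat those classes.

Mynbaev, Martins-Filho and Brown (2026), henceforth MMB, dispense with global smoothness. Their Corollaries 1(b) and 2(b) assume (1), $|\Phi_Z(t)|\asymp|t|^{-\rho}$ and, for $F_Y(x)$, a tail condition. They give the rate $n^{-r/(r+\rho)}$, where $r<s$ approaches $s$ for suitable kernels. The proofs use only the lower bound on $|\Phi_Z|$, and they bound the variance by the squared supremum of the kernel. MMB leave minimax optimality open. One might expect a finer variance calculation to recover (2).

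In general, no estimator recovers it. We prove three things.

1. Under the lower bound on $|\Phi_Z|$ alone, the limiting MMB rate $n^{-s/(s+\rho)}$ is exactly minimax for some error, for every $\rho>0$ and all three functionals. We also determine exactly how much a polynomial upper bound on $|\Phi_Z|$ improves the worst case. Under the two-sided assumption stated by MMB, the worst case is slower than (2) if and only if $\rho\le1$ (Theorems 1 and 2).
2. For $F_Y(x)$, we find the worst-case exponent when $F_Y$ is also globally Hölder of order $\sigma\le\min\{s,1\}$. The lower bound uses a bounded latent variable and a bounded error with a density (Theorem 3).
3. The loss occurs in a standard family. For Beta$(a,b)$ errors with $0<a<b<1$, root-$n$ estimation of $F_Y(x)$ can depend on the weaker singularity of the error density, which does not affect the order of $|\Phi_Z|$ (Theorem 4).

Our constructions borrow from three sources. Dattner, Reiß and Trabs (2016) use point masses in a locally restricted class to bound the cost of estimating an *unknown* error distribution. Placing a perturbation at frequencies where a periodic factor vanishes is familiar from deconvolution with Fourier zeros (Hall and Meister, 2007; Goldenshluger and Kim, 2021). There the loss disappears once $Y$ has enough moments (Belomestny and Goldenshluger, 2021), whereas our $\Phi_Z$ has no zeros and our loss persists for bounded $Y$. Finally, Theorem 3 uses random sparse measures with small Fourier transforms, an idea due to Salem (1951).

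Section 2 recalls the estimators and explains the mechanism. Section 3 states the results and Section 4 concludes. All proofs are in Appendix A.

**Notation.** We write $\langle t\rangle:=1+|t|$, $(\mathcal Ff)(t):=\int e^{itu}f(u)\,du$, and $\star$ for convolution. Distribution functions and integrable functions are identified with the measures they define. For a signed measure, $\nu=\nu^+-\nu^-$ is the Jordan decomposition and $\|\nu\|$ the total variation. The unit mass at $v$ is $\delta_v$. The concentration function of $X$ is $Q_X(h):=\sup_vP(|X-v|\le h)$. Constants $c$, $C$ and those implied by $\lesssim$ and $\asymp$ may depend on the error and on fixed parameters, but not on $n$, $h$ or $F_Y$.

## 2 Motivation for the lower bounds

Fix $x<y$ and $s,L>0$. We study three functionals, each on its own class of distributions $F_Y$:

- $\theta_1=F_Y(x)$ on $\mathcal C_1$, where (1) holds and $p_x=0$;
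- $\theta_2=F_Y(x,y)$ on $\mathcal C_2$, where (1) holds at both $x$ and $y$, and $p_x=p_y=0$;
- $\theta_3=p_x$ on $\mathcal C_3$, where (1) holds and $p_x>0$.

Up to the value of $L$, these are the local conditions of MMB. For a given error, the minimax risk is
$$
\mathcal R_n(\theta,\mathcal C):=\inf_{T_n}\sup_{F_Y\in\mathcal C}E\{T_n(X_1,\dots,X_n)-\theta(F_Y)\}^2 .
$$
For $\rho>0$ and $0\le\gamma\le\rho$, let $\mathcal E(\rho,\gamma)$ be the set of error distributions for which there are $c,C>0$ with
$$
c\langle t\rangle^{-\rho}\le|\Phi_Z(t)|\le C\langle t\rangle^{-\gamma}\qquad\text{for all }t.
$$
MMB state their ordinary-smooth results for $\mathcal E(\rho,\rho)$, and their proofs apply to $\mathcal E(\rho,0)$.

Let $H\ge0$ be even, infinitely differentiable, supported in $[-1,1]$ and equal to one on $[-1/2,1/2]$. Put
$$
k(u;h):=\frac1{2\pi}\int e^{iut}\frac{H(ht)}{\Phi_Z(t)}\,dt,\qquad K(u;h):=\int_u^\infty k(v;h)\,dv .
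$$
To see that $K$ is well defined, recall Wiener's lemma (Katznelson, 2004, Chapter VIII). If $f,g$ are integrable and $\mathcal Ff$ has compact support on which $\mathcal Fg\ne0$, then $\mathcal Ff/\mathcal Fg$ is the transform of an integrable function. Taking $\mathcal Fg$ to be a smooth truncation of $\Phi_Z$ shows that $k(\cdot;h)$ is integrable. Define
$$
\hat\theta_1:=\frac1n\sum_{l=1}^nK(X_l-x;h),\qquad
\hat\theta_2:=\frac1n\sum_{l=1}^n\{K(X_l-y;h)-K(X_l-x;h)\},
$$
$$
\hat\theta_3:=\frac{2\pi h}{n\int H}\sum_{l=1}^nk(X_l-x;h).
$$
These are the MMB estimators, with their second tuning parameter $\lambda$ sent to zero in $\hat\theta_1$. Taking this limit removes the need for a tail condition.

**Lemma 1.** *Let $F_Z\in\mathcal E(\rho,0)$ and $h=2^{-J}$ for an integer $J\ge1$. For $i=1,2,3$ and $F_Y\in\mathcal C_i$,*
$$
|E\hat\theta_i-\theta_i|\lesssim h^s,\qquad
\operatorname{Var}(\hat\theta_i)\lesssim\frac1n\Big(1+\sum_{j=1}^J2^{j\rho}Q_X(2^{-j})^{1/2}\Big)^2 .
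$$

Informally, the variance is $h^{-2\rho}Q_X(h)/n$. The classical rate corresponds to $Q_X(h)\asymp h$ and the MMB rate to $Q_X(h)\asymp1$. The bias depends on $F_Y$ near $x$, but the variance does not have this property, because the error can carry a distant cluster of latent mass to where the kernel is large. Our least favourable errors therefore have two components. A smooth component transmits a weak signal about the target. A rough component cancels that signal and piles distant mass on the places where the first component shows it.

## 3 Minimax rates under local conditions

### 3.1 Estimation of $F_Y(x)$, $F_Y(x,y)$ and $p_x$ without global regularity

Define
$$
r_n:=\begin{cases}
n^{-2s/(2s+2\rho-\gamma)},&\gamma<1,\\
(n/\log n)^{-2s/(2s+2\rho-1)},&\gamma=1,\\
n^{-2s/(2s+2\rho-1)},&\gamma>1.
\end{cases}
$$

**Theorem 1.** *Let $F_Z\in\mathcal E(\rho,\gamma)$ and choose $h=2^{-J}$ with $h^{2s}\asymp r_n$. Then, for $i=1,2,3$,*
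$$
\sup_{F_Y\in\mathcal C_i}E(\hat\theta_i-\theta_i)^2\lesssim r_n .
$$

The next theorem shows that this bound cannot be improved over $\mathcal E(\rho,\gamma)$.

**Theorem 2.** *Let $\rho>0$ and $0\le\gamma\le\rho$. There is a symmetric $F_Z\in\mathcal E(\rho,\gamma)$, with all moments finite, such that for all $s,L>0$,*
$$
\mathcal R_n(\theta_i,\mathcal C_i)\asymp r_n,\qquad i=1,2,3.
$$
*For each $q>0$, this remains true when the classes are restricted by $E|Y|^q\le M_q$ with a sufficiently large constant $M_q$.*

With $\gamma=0$, the rate is $n^{-s/(s+\rho)}$. With $\gamma=\rho$, Theorem 1 improves on MMB for every $\rho$, and for $\rho<1$ the best possible improvement is $n^{-2s/(2s+\rho)}$. Thus no value of $s$ guarantees root-$n$ estimation over $\mathcal E(\rho,\rho)$, however small $\rho$ is. The case $\gamma>1$ gives the classical rate and is included for completeness.

**Remark 1.** A larger characteristic function can make estimation harder. Take $\rho=2$, $\gamma=0$ and $s=1$. The error in Theorem 2 satisfies $\Phi_Z(t)\gtrsim\langle t\rangle^{-2}$ and $\Phi_Z(t)\ge1-Ct^2$. Hence $\Phi_Z(t)\ge(1+R^2t^2)^{-1}$ for all $t$ if $R$ is large. The right-hand side belongs to a Laplace error, for which Theorem 1 gives $O(n^{-2/5})$. Our error has minimax risk of order $n^{-1/3}$.

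### 3.2 Estimation of $F_Y(x)$ under a global modulus of continuity

We next ask how much global regularity is needed to remove the loss. For $0<\sigma\le1$, let $\mathcal C_1^\sigma$ consist of the $F_Y\in\mathcal C_1$ with $Q_Y(u)\le Lu^\sigma$ for all $u>0$. Put $\mathcal C_1^0:=\mathcal C_1$. The case $\sigma=1$ imposes a bounded density.

**Theorem 3.** *Let $\rho>0$, $0\le\gamma\le\rho$ and $0\le\sigma\le\min\{s,1\}$. Put*
$$
d:=\min\big\{1,\max\{\sigma,\gamma+\sigma/2\}\big\},\qquad\kappa:=(2\rho-d)_+ .
$$

*(a) For every $F_Z\in\mathcal E(\rho,\gamma)$, a suitable bandwidth gives*
$$
\sup_{F_Y\in\mathcal C_1^\sigma}E(\hat\theta_1-\theta_1)^2\lesssim n^{-2s/(2s+\kappa)}(\log n)^3 .
$$
*If $d>2\rho$, the bound is $O(1/n)$.*

*(b) There is a symmetric $F_Z\in\mathcal E(\rho,\gamma)$, with a density and bounded support, such that*
$$
\mathcal R_n(\theta_1,\mathcal C_1^\sigma)=n^{-2s/(2s+\kappa)+o(1)} .
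$$
*This remains true when $Y$ is restricted to a sufficiently large fixed bounded interval.*

Taking $\sigma=0$ shows that the exponents for $F_Y(x)$ in Theorem 2 do not depend on unbounded supports or on atoms in the error.

**Remark 2.** Let $\gamma=\rho<1$ and $s\ge1$. By Theorem 3, the classical exponent holds for every error in $\mathcal E(\rho,\rho)$ if and only if
$$
\sigma\ge2\min\{\rho,1-\rho\}.
$$
At $\rho=1/2$, no Hölder condition weaker than a bounded density is enough.

### 3.3 Beta errors

The errors in Theorems 2 and 3 are built for the purpose. The next result concerns a standard family.

**Theorem 4.** *Let $Z\sim\mathrm{Beta}(a,b)$ with $0<a<b<1$. Then $F_Z\in\mathcal E(a,a)$, and the following hold.*

*(a) If $d_*:=\min\{b,a+s\}\ne2a$, then $\mathcal R_n(\theta_1,\mathcal C_1)\asymp n^{-2s/(2s+(2a-d_*)_+)}$.*

*(b) $\mathcal R_n(\theta_3,\mathcal C_3)\asymp n^{-2s/(2s+a)}$.*

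*The estimators $\hat\theta_1$ and $\hat\theta_3$ attain these rates. The lower bounds hold with $Y$ restricted to a sufficiently large fixed bounded interval.*

For example, take $s=1$ and $a=1/3$. The minimax MSE for $F_Y(x)$ has order $n^{-1}$ if $b=3/4$ and order $n^{-12/13}$ if $b=1/2$. Both errors have $|\Phi_Z(t)|\asymp\langle t\rangle^{-1/3}$. By Theorem 3(a), both allow the rate $n^{-1}$ when the density of $Y$ is bounded everywhere.

### 3.4 Rates at a fixed latent distribution

The corollaries of MMB concern a fixed $F_Y$, with constants that may depend on it. A standard category argument transfers our lower bounds to that setting.

**Corollary 1.** *Take any of the errors, functionals and classes in Theorems 2, 3(b) and 4, and let $0<\varepsilon_n=o(\mathcal R_n(\theta,\mathcal C))$. For every sequence of estimators $T_n$, there is a fixed $F_Y\in\mathcal C$ with*
$$
\limsup_{n\to\infty}\varepsilon_n^{-1}E\{T_n-\theta(F_Y)\}^2=\infty .
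$$

## 4 Conclusion

A local condition controls the bias of a deconvolution estimator, but the attainable variance also depends on how the error moves distant mass. For this reason the limiting MMB rate is optimal under the error assumption that their proofs use. Under the assumption that they state, it can be improved exactly as far as Theorem 1 goes.

Some questions remain. The lower bounds in Theorems 2 and 3 concern the worst error in each class, and Theorem 4 shows that other errors can be easier. We have not determined the $n^{o(1)}$ factor in Theorem 3 or the exact rate at $d_*=2a$ in Theorem 4. Our bandwidths depend on the class parameters, and we do not address adaptation.

## Appendix A Mathematical proofs

For the fixed functions $\chi,\eta,w,\phi,\psi,\zeta$ below, a subscript denotes dilation: $f_h:=h^{-1}f(\cdot/h)$. We write $h_i:=2^{-i}h$.

Fix a smooth even probability density $\chi$, supported in $[-1,1]$, with $\mathcal F\chi\ge0$. The self-convolution of a smooth even density on $[-1/2,1/2]$ will do. Then $\chi\le\chi(0)$, and $\mathcal F\chi\ge\cos1$ on $[-1,1]$.

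### A.1 Proof for Section 2

**Lemma 1:** *Proof.* Fubini's theorem gives $Ek(v+Z;h)=(2\pi h)^{-1}(\mathcal FH)(v/h)$. Therefore
$$
E\hat\theta_1=E\Big[\frac1{2\pi}\int_{(Y-x)/h}^\infty\mathcal FH\Big],\qquad
E\hat\theta_3=\frac{E(\mathcal FH)((Y-x)/h)}{(\mathcal FH)(0)} .
$$
The function $\mathcal FH$ is rapidly decreasing and has integral $2\pi$. By (1), both biases are at most a constant times
$$
E\big[\langle(Y-x)/h\rangle^{-s-1}\mathbf 1\{Y\ne x\}\big]\lesssim\sum_{i\ge0}2^{-i(s+1)}(2^ih)^s\lesssim h^s .
$$

Let $D$ be real, continuous and square integrable, with Fourier transform supported in $[-1/h,1/h]$. Choose a Schwartz function $\eta$ with $\mathcal F\eta=1$ on $[-1,1]$. Then $D=D\star\eta_h$, so $D^2\lesssim D^2\star|\eta_h|$ by the Cauchy–Schwarz inequality. Since $\sup_vE|\eta_h(X-v)|\lesssim Q_X(h)/h$, we obtain
$$
ED(X-x)^2\lesssim h^{-1}Q_X(h)\int D^2. \tag{A.1}
$$
For $D=hk(\cdot;h)$, Plancherel's identity gives $\int D^2\lesssim h^{1-2\rho}$. This proves the variance bound for $\hat\theta_3$.

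For $\hat\theta_1$, write $K(\cdot;h)=K(\cdot;1)+\sum_{j=1}^JD_j$, where
$$
D_j(u):=K(u;2^{-j})-K(u;2^{1-j})=\frac1{2\pi}\int e^{iut}\,\frac{H(2^{1-j}t)-H(2^{-j}t)}{it\,\Phi_Z(t)}\,dt . \tag{A.2}
$$
The equality holds because both sides have the same derivative and vanish at $+\infty$. The integrand is supported in $2^{j-2}\le|t|\le2^j$, so $\int D_j^2\lesssim2^{j(2\rho-1)}$. The function $K(\cdot;1)$ is bounded. Now apply (A.1) and Minkowski's inequality.

The bounds for $\hat\theta_2$ follow from those for $\hat\theta_1$ at $x$ and at $y$. $\square$

### A.2 Two tools for the lower bounds

In all lower bounds we translate so that $x=0$, and we take $n$ large. Fix integers $N\ge2$ and $M\ge\max\{N+\rho,4(s+\rho)\}$, and put $w(u):=\langle u\rangle^{-N}$. Then
$$
w_h(u+v)\ge2^{-N}w_h(u)\qquad\text{for }|v|\le h. \tag{A.3}
$$
Choose $\phi\in C_c^\infty(1,2)$ with $\int\phi=1$ and $\int u^k\phi(u)\,du=0$ for $1\le k<M$. Put $\psi(u):=\phi(-u)-\phi(u)$.

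**Lemma A.1.** *Let $P$ be a finite measure with $|(\mathcal FP)^{(k)}(t)|\lesssim\langle t\rangle^{-\rho-k}$ for $0\le k\le N$. For $0<h\le1$, the following measures have densities, and these satisfy*
$$
|\psi_h\star P|\lesssim h^\rho w_h,\qquad|(\delta_0-\phi_h)\star P|\lesssim\sum_{i\ge0}h_i^\rho w_{h_i}.
$$

*Proof.* The function $u\mapsto h(\psi_h\star P)(hu)$ has Fourier transform $g(t):=(\mathcal F\psi)(t)(\mathcal FP)(t/h)$. The $k$th derivative of the second factor is $O(h^\rho|t|^{-\rho-k})$. The first factor is a Schwartz function vanishing to order $M\ge N+\rho$ at zero. Hence $\int|g|+\int|g^{(N)}|\lesssim h^\rho$. Fourier inversion and $N$ integrations by parts give the first bound.

The same argument applies to $\zeta:=\phi_{1/2}-\phi$. Thus $\sum_i\zeta_{h_i}\star P$ converges in $L^1$. Comparing Fourier transforms shows that its sum is $(\delta_0-\phi_h)\star P$. $\square$

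Call a sequence of pairs $(\mu,\nu)=(\mu_n,\nu_n)$ *admissible* for one of our classes if:

- $\mu$ is a positive measure and $\nu$ is a signed measure with $\nu(\mathbb R)=0$;
- $\mu+|\nu|$ has bounded mass and satisfies the inequalities defining the class, with a constant independent of $n$ in place of $L$;
- for $\theta_1$ and $\theta_2$, neither measure has an atom at a target point, while for $\theta_3$ we have $\mu\ge\delta_0$.

We extend the functionals $\theta_i$ linearly to signed measures.

**Lemma A.2.** *Let $(\mu,\nu)$ be admissible for $\mathcal C$. Suppose that $\nu\star F_Z=e+\xi$ and $\mu\star F_Z\ge f$, where $e$ and $f\ge0$ are integrable functions and $\xi$ is a signed measure. If $\int e^2/f+\|\xi\|=O(1/n)$, with $0/0=0$, then $\mathcal R_n(\theta,\mathcal C)\gtrsim\theta(\nu)^2$.*

*Proof.* Let $F_\pm$ be $c_0(\mu+\nu^\pm)$ plus the multiple of the uniform law on $[R,2R]$ that makes the total mass one. The multiple is the same for both signs. For a small fixed $c_0\le1$ and a large fixed $R$, both laws lie in $\mathcal C$.

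Let $p_\pm$ be the densities of $F_\pm\star F_Z$ with respect to a common dominating measure, and express $e$, $f$ and $\xi$ with respect to that measure as well. We have $p_\pm\ge c_0f$ and $p_+-p_-=c_0(e+\xi)$. Where $|\xi|\le|e|$, it follows that $(\sqrt{p_+}-\sqrt{p_-})^2\le e^2/f$. Elsewhere this square is at most $|p_+-p_-|\le2|\xi|$.

The squared Hellinger distance is therefore $O(1/n)$, so the Hellinger affinity $\mathcal A_n$ of the two $n$-fold products is bounded away from zero. Le Cam's two-point inequality (Tsybakov, 2009, Chapter 2) bounds the larger of the two MSEs below by $\{\theta(F_+)-\theta(F_-)\}^2\mathcal A_n^2/8$. $\square$

The laws $F_\pm$ inherit any uniform bound on the support or on a moment of $\mu+|\nu|$, with a larger constant.

We also use the following consequence of the Cauchy–Schwarz inequality. Let $V_i\ge0$ be functions with $\int V_i\lesssim1$, and let $u_i,v_i>0$ be numbers. If $|e|\lesssim\sum_iu_iV_i$ and $f\gtrsim\sum_iv_iV_i$ wherever $e\ne0$, then
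$$
\int e^2/f\lesssim\sum_iu_i^2/v_i. \tag{A.4}
$$

Finally, the pair $\mu=|\psi|$, $\nu=n^{-1/2}\psi$ has $|e|\le n^{-1/2}f$, where $e=\nu\star F_Z$ and $f=\mu\star F_Z$. Hence, for every error,
$$
\mathcal R_n(\theta_1,\mathcal C_1^\sigma)\gtrsim1/n. \tag{A.5}
$$

### A.3 Proofs for Section 3.1

Put $\bar Q(h):=\int_0^1\langle v/h\rangle^{-\gamma}\,dv$. As $h\to0$, this has order $h^\gamma$, $h\log(1/h)$ or $h$, according as $\gamma<1$, $\gamma=1$ or $\gamma>1$. Consequently,
$$
h^{2s}\asymp r_n\quad\text{implies}\quad nh^{2s+2\rho}\asymp\bar Q(h). \tag{A.6}
$$
Since $\gamma\le\rho$, we also have
$$
\bar Q(2^{-i}h)\ge2^{-i\rho}\bar Q(h),\qquad i\ge0. \tag{A.7}
$$

**Theorem 1:** *Proof.* Esseen's (1968) inequality states that, with an absolute constant $C$,
$$
Q_X(h)\le Ch\int_{|t|\le1/h}|\Phi_X(t)|\,dt. \tag{A.8}
$$
Since $|\Phi_X|\le|\Phi_Z|$, it gives $Q_X\lesssim\bar Q$. By (A.7), for $0\le j\le J$,
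$$
2^{j\rho}\bar Q(2^{-j})^{1/2}\le2^{-(J-j)\rho/2}h^{-\rho}\bar Q(h)^{1/2}.
$$
Lemma 1 now bounds the MSE by a constant times $h^{2s}+h^{-2\rho}\bar Q(h)/n$. Apply (A.6). $\square$

**Theorem 2:** *Proof.* Only the lower bound is needed. A change of scale preserves $\mathcal E(\rho,\gamma)$ and alters only the constants in the classes, so we may take $x=0$ and $y=1/2$. Choose $N>q+1$.

*The error.* For $p\ge0$, multiply the symmetrized gamma law with characteristic function $(1+t^2)^{-p/2}$ by $\chi$, and normalize. Call the result $S_p$. It is supported in $[-1,1]$, has a density if $p>0$, and equals $\delta_0$ if $p=0$. Its characteristic function is
$$
G_p(t)=c_p\int(\mathcal F\chi)(v)\{1+(t-v)^2\}^{-p/2}\,dv .
$$
The function $\mathcal F\chi$ is nonnegative and rapidly decreasing, and $\langle t\rangle/\langle v\rangle\le\langle t-v\rangle\le\langle t\rangle\langle v\rangle$. Hence $G_p(t)\asymp\langle t\rangle^{-p}$, and $|G_p^{(k)}(t)|\lesssim\langle t\rangle^{-p-k}$ for each $k$. In particular, Lemma A.1 applies to $S_\rho$. Parseval's identity gives
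$$
S_\gamma([-h,h])\ge\int\frac{\chi(u/h)}{\chi(0)}\,dS_\gamma(u)=\frac h{2\pi\chi(0)}\int(\mathcal F\chi)(ht)G_\gamma(t)\,dt\gtrsim\bar Q(h). \tag{A.9}
$$

The periodic function $A(t):=\sum_{k\in\mathbb Z}\chi(t-2\pi k)/\chi(0)$ has nonnegative, rapidly decreasing Fourier coefficients, and $A(0)=1$. It is therefore the characteristic function of a symmetric law $\alpha$ on $\mathbb Z$, and $\alpha\{0\}>0$. Because $A$ vanishes on an interval, it is not a trigonometric polynomial. So $\alpha\{l\}>0$ for some $l\ge2$.

Define a signed measure on $\mathbb Z$ by $\beta\{k\}:=(-1)^k\alpha\{k\}$. Its transform is $A(t+\pi)$, and $A(t)A(t+\pi)=0$ for all $t$. Thus
$$
\alpha\star\beta=0 .
$$
Take
$$
F_Z:=\tfrac12S_\rho+\tfrac12\,\alpha\star S_\gamma .
$$
Then $\Phi_Z=\frac12G_\rho+\frac12AG_\gamma$ with $0\le A\le1$, so $F_Z\in\mathcal E(\rho,\gamma)$. This law is symmetric and has all moments.

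*The two hypotheses.* Let $h^{2s}\asymp r_n$ and $V_i(u):=\sum_{k\in\mathbb Z}\langle k\rangle^{-N}w_{h_i}(u-k)$. Let $\mu$ have density
$$
\sum_{i\ge0}2^{-i\rho/2}V_i(u)\mathbf 1\{|u|\ge1\},
$$
and add $\delta_0$ to it in the jump problem. Put $\nu:=h^s\beta\star\psi_h$ for $\theta_1$ and $\theta_2$, and $\nu:=h^s\beta\star(\delta_0-\phi_h)$ for $\theta_3$.

For $h<1/8$, the measure $|\nu|$ has total mass $O(h^s)$. It has no mass in $\{0<|u|<h\}$ and none within $1/4$ of $y$. Hence $(\mu,\nu)$ is admissible. The $q$th absolute moments of $\mu+|\nu|$ are bounded because $N>q+1$. In each of the three problems, $|\theta(\nu)|=\alpha\{0\}h^s$.

*The distance between them.* Since $\alpha\star\beta=0$, we have $\nu\star F_Z=\frac12\nu\star S_\rho=:e$. Lemma A.1 and the rapid decay of $\beta\{k\}$ give
$$
|e|\lesssim h^s\sum_{i\ge0}h_i^\rho V_i .
$$
For every $u$, at least one of $|u|$ and $|u-l|$ is at least one. Also $V_i(u-l)\ge\langle l\rangle^{-N}V_i(u)$. Using only the atoms of $\alpha$ at $0$ and $l$, we get $\alpha\star(V_i\mathbf 1\{|\cdot|\ge1\})\gtrsim V_i$. By (A.3) and (A.9),
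$$
\mu\star F_Z\ge f:=c\sum_{i\ge0}2^{-i\rho/2}\bar Q(h_i)V_i .
$$
Now (A.4), (A.7) and (A.6) yield
$$
\int\frac{e^2}f\lesssim h^{2s}\sum_{i\ge0}\frac{2^{i\rho/2}h_i^{2\rho}}{\bar Q(h_i)}
\le\frac{h^{2s+2\rho}}{\bar Q(h)}\sum_{i\ge0}2^{-i\rho/2}\lesssim\frac1n .
$$
Lemma A.2 gives $\mathcal R_n\gtrsim h^{2s}\asymp r_n$. $\square$

### A.4 Proof for Section 3.2

**Theorem 3:** *Proof.* **(a)** Independence gives $Q_X(h)\le Q_Y(h)\lesssim h^\sigma$. If $Y'$ is an independent copy of $Y$, then
$$
h\int_{|t|\le1/h}|\Phi_Y|^2\lesssim h\int(\mathcal F\chi)(ht)|\Phi_Y(t)|^2\,dt=2\pi E\chi\Big(\frac{Y-Y'}h\Big)\lesssim h^\sigma .
$$
By the Cauchy–Schwarz inequality, the integral of $|\Phi_X|$ over $2^{j-1}\le|t|\le2^j$ is $O(2^{j(1-\gamma-\sigma/2)})$. Sum over $j$, apply (A.8), and combine with the first bound. This gives $Q_X(h)\lesssim h^d\log(2/h)$ for $h\le1$.

Lemma 1 then bounds the MSE by a constant times $h^{2s}+h^{-\kappa}J^3/n$. Take $h\asymp n^{-1/(2s+\kappa)}$. If $d>2\rho$, the sum in Lemma 1 is bounded uniformly in $J$, and the factor $J^3$ is absent.

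**(b)** If $\kappa=0$, take $F_Z=S_\rho$ and use (A.5).

If $\kappa>0$ and $d=1$, take $F_Z=S_\rho$ again. Choose $\epsilon\in(0,1)$ so that $S_\rho$ gives mass at most $1/2$ to every interval of length $2\epsilon$. Let $\mu$ be Lebesgue measure on $\{\epsilon\le|u|\le4\}$ and let $\nu=h^s\psi_h$. For every interval $I$,
$$
|\nu|(I)\lesssim h^s\min\{1,|I|/h\}\le|I|^\sigma, \tag{A.10}
$$
so the pair is admissible. The function $e=\nu\star S_\rho$ is supported in $[-2,2]$, where $f=\mu\star S_\rho\ge1/2$. Lemma A.1 gives $\int e^2/f\lesssim h^{2s+2\rho-1}$. Apply Lemma A.2 with $h=n^{-1/(2s+\kappa)}$.

It remains to treat $\kappa>0$ and $d=\max\{\sigma,\gamma+\sigma/2\}<1$.

*Step 1: sparse measures with small Fourier transforms.* Let $\Theta\ge0$ be the characteristic function of the triangular density $(1-|u|)_+$. For $j\ge1$, put $\ell_j:=\lceil2^{j\sigma}\rceil$. Divide $[-1,1]$ into $\ell_j$ consecutive cells of equal triangular probability. Draw one point from the conditional law on each cell, independently, and let $\pi_j$ be the uniform measure on these points. Each cell has length at least $1/\ell_j$, so
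$$
\pi_j(I)\le|I|+2/\ell_j\qquad\text{for every interval }I. \tag{A.11}
$$

The expectation of $\operatorname{Re}\mathcal F\pi_j(t)$ is $\Theta(t)$. By Hoeffding's inequality, their difference exceeds $(8j/\ell_j)^{1/2}$ in modulus with probability at most $2e^{-4j}$. The grid of mesh $2^{-j}$ in $[-4^j,4^j]$ has at most $3\cdot8^j$ points, and $6\cdot8^je^{-4j}<1$. The difference is also 2-Lipschitz in $t$. We can therefore fix the points so that
$$
|\operatorname{Re}\mathcal F\pi_j(t)-\Theta(t)|\le\epsilon_j:=4(j/\ell_j)^{1/2}\qquad\text{for }|t|\le4^j .
$$

Let $\check\pi_j$ be the reflection of $\pi_j$ about zero, and define
$$
\Lambda_j:=\big(\tfrac12\pi_j+\tfrac12\check\pi_j+\epsilon_j\delta_0\big)\star\chi_{2^{-j}},\qquad\omega_j:=2^{-\sqrt j}\,2^{-j(d-\sigma)} .
$$
The mass of $\Lambda_j$ is at most $5\sqrt j$. We claim that, for all $t$,
$$
-C\sqrt j\,2^{-\sqrt j}\langle t\rangle^{-\rho}\le\omega_j(\mathcal F\Lambda_j)(t)\le C\sqrt j\,2^{-\sqrt j}\langle t\rangle^{-\gamma}. \tag{A.12}
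$$
For $|t|\le4^j$, we have $0\le\mathcal F\Lambda_j(t)\le\Theta(t)+2\epsilon_j(\mathcal F\chi)(2^{-j}t)$. The claim then follows from the three bounds
$$
\Theta(t)\lesssim\langle t\rangle^{-\gamma},\qquad2^{-j(d-\sigma)}\epsilon_j\le4\sqrt j\,2^{-j\gamma},\qquad2^{-j\gamma}(\mathcal F\chi)(2^{-j}t)\lesssim\langle t\rangle^{-\gamma}.
$$
For $|t|>4^j$, we have $2^{-j}|t|>|t|^{1/2}$. The rapid decay of $\mathcal F\chi$ gives $|\mathcal F\Lambda_j(t)|\lesssim\sqrt j\,\langle t\rangle^{-\rho}$, which proves (A.12).

*Step 2: the error.* For an integer $m\ge1$, let $\alpha_m$ be the centred binomial law on $m^{-1}\mathbb Z\cap[-1,1]$ with characteristic function $\cos^{2m}(t/(2m))$. Put $\beta_m\{k/m\}:=(-1)^k\alpha_m\{k/m\}$. This signed measure has transform $\sin^{2m}(t/(2m))$. The product of the two transforms is $4^{-m}\sin^{2m}(t/m)$, so
$$
\|\alpha_m\star\beta_m\|=4^{-m},\qquad\|\beta_m\|=1,\qquad\alpha_m\{0\}\ge\frac1{3m}. \tag{A.13}
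$$
Let $m(j)$ be the smallest number of the form $3^{4^i}$, $i\ge0$, that is at least $j^2$. Then $j^2\le m(j)\le3j^8$.

With $\tau:=\frac14(\delta_{-7}+2\delta_0+\delta_7)$, define
$$
F_Z:=\frac1{C_*}\Big(S_\rho+c_*\sum_{j\ge1}\omega_j\,\tau\star\alpha_{m(j)}\star\Lambda_j\Big),
$$
where $C_*$ normalizes the mass. The transforms of $\tau$ and $\alpha_m$ take values in $[0,1]$. By (A.12), $F_Z\in\mathcal E(\rho,\gamma)$ if $c_*>0$ is small. This law is symmetric, has a density, and is supported in $[-10,10]$.

*Step 3: the perturbation.* Let $h=2^{-J}$ with $J$ large, and put $m:=m(\lceil J/2\rceil)$. Since $m^4\ge J^6$, we have $m(j)\in\{m,m^4\}$ whenever $J/2\le j\le J^3$. Set
$$
\beta:=\beta_m\star\beta_{m^4},\qquad\nu:=h^s\beta\star\psi_h,\qquad V:=|\beta|\star w_h .
$$
The measure $\beta$ is supported in $m^{-4}\mathbb Z\cap[-2,2]$. Because $m^3$ is odd, every term contributing to $\beta\{0\}$ has sign $(-1)^{k+km^3}=1$. Hence $\beta\{0\}\ge1/(9m^5)$.

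For large $J$ we have $4h<m^{-4}$. Then $|\nu|$ has no mass in $(-h,h)$, it satisfies (A.10), and
$$
\theta_1(\nu)=h^s\beta\{0\}=h^{s+o(1)} .
$$

Write $\nu\star F_Z=e+\xi$ with $e:=C_*^{-1}\nu\star S_\rho$. The function $e$ is supported in $[-4,4]$, and $|e|\lesssim h^{s+\rho}V$ by Lemma A.1. For the remainder,
$$
\|\xi\|\lesssim\sum_{j\ge1}\sqrt j\,\omega_j\,\|\alpha_{m(j)}\star\beta\|\,\|\psi_h\star\chi_{2^{-j}}\| .
$$
Both norms in the sum are uniformly bounded, and $\sum_j\sqrt j\,\omega_j<\infty$. We consider three ranges of $j$.

- If $j<J/2$, Taylor's formula and the vanishing moments of $\psi$ give $\|\psi_h\star\chi_{2^{-j}}\|\lesssim(2^jh)^M\le h^{M/2}$.
- If $J/2\le j\le J^3$, then (A.13) gives $\|\alpha_{m(j)}\star\beta\|\le4^{-m}\le4^{-J^2/4}$.
- The sum of $\sqrt j\,\omega_j$ over $j>J^3$ is $O(2^{-J^{3/2}/2})$.

Consequently $\|\xi\|\lesssim h^{M/2}\le h^{2s+2\rho}$.

*Step 4: the distant mass.* Put
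$$
\mu:=\big(V\mathbf 1_{[-5,5]}\big)\star\check\pi_J\star\delta_7 .
$$
This measure has bounded mass and is supported in $[1,13]$. By (A.11), $\check\pi_J(I)\le3|I|^\sigma$ whenever $|I|\ge h$. It follows that $w_h\star\check\pi_J$ has density $O(h^{\sigma-1})$, and that it gives mass $O(|I|^\sigma)$ to every interval $I$. The same holds for $\mu$, so $(\mu,\nu)$ is admissible.

To bound $\mu\star F_Z$ below, keep only the term $j=J$ of the error. Within it, keep the atom of $\tau$ at $-7$, the atom of $\alpha_{m(J)}$ at zero, and the component $\frac12\pi_J\star\chi_h$ of $\Lambda_J$. Since $(\pi_J\star\check\pi_J)\{0\}\ge1/\ell_J$, (A.3) gives
$$
\mu\star F_Z\ge f:=\frac{c\,\omega_J}{m^4\ell_J}V\mathbf 1_{[-4,4]},\qquad\text{where}\quad\frac{\omega_J}{\ell_J}\ge\tfrac12\,2^{-\sqrt J}h^d .
$$
Thus, for large $J$,
$$
\int e^2/f+\|\xi\|\lesssim m^42^{\sqrt J}h^{2s+\kappa}\le2^{2\sqrt J}h^{2s+\kappa}.
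$$
Choose the smallest $J$ for which the last expression is at most $1/n$. Then $h=n^{-1/(2s+\kappa)+o(1)}$, and Lemma A.2 gives $\mathcal R_n\ge h^{2s+o(1)}$. In all three cases the hypotheses have uniformly bounded support. Part (a) supplies the matching upper bound. $\square$

### A.5 Proof for Section 3.3

**Theorem 4:** *Proof.* Take $x=0$ and $\rho=a$, and let $g$ be the Beta density.

*The characteristic function.* Use a smooth partition of unity to write $F_Z=P_0+P_1\star\delta_1$. Here $P_0$ is supported in $[0,2/3]$ and has density $g$ near zero, while $P_1$ is supported in $[-2/3,0]$. With $\Psi_i:=\mathcal FP_i$, we have $\Phi_Z(t)=\Psi_0(t)+e^{it}\Psi_1(t)$.

We use the endpoint expansion for Fourier integrals (Erdélyi, 1956, Section 2.8). If $p>0$ and $v\in C^\infty[0,\infty)$ has bounded support, then
$$
\int_0^\infty e^{itz}z^{p-1}v(z)\,dz=\{\Gamma(p)e^{i\pi p/2}v(0)+o(1)\}t^{-p}\qquad\text{as }t\to\infty .
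$$
Applying this with $p=a+k$ and $p=b+k$ gives
$$
|\Psi_0^{(k)}(t)|\lesssim\langle t\rangle^{-a-k},\qquad|\Psi_1^{(k)}(t)|\lesssim\langle t\rangle^{-b-k}. \tag{A.14}
$$
It also gives $|\Psi_0(t)|\asymp|t|^{-a}$ for large $|t|$. As $b>a$, the same is true of $|\Phi_Z(t)|$.

To exclude real zeros we use a classical argument for second-order differential equations. Kummer's equation for $\Phi_Z(t)={}_1F_1(a;a+b;it)$ shows that $v(t):=e^{-it/2}\Phi_Z(t)$ satisfies
$$
tv''+(a+b)v'+\{t/4+i(b-a)/2\}v=0 .
$$
Multiply by $t^{a+b-1}\bar v$, take imaginary parts and integrate. For $t>0$ this yields
$$
t^{a+b}\operatorname{Im}\{\bar v(t)v'(t)\}=-\frac{b-a}2\int_0^tu^{a+b-1}|v(u)|^2\,du<0 .
$$
Hence $\Phi_Z$ has no real zeros, and $F_Z\in\mathcal E(a,a)$.

*Upper bounds.* The upper bound in (b) is Theorem 1 with $\rho=\gamma=a$.

For (a), the inequality $g(z)\lesssim z^{a-1}+(1-z)^{b-1}$ implies that, for all real $v$ and $u>0$,
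$$
P(|v+Z|\le u)\lesssim u(u+|v|)^{a-1}+u^b .
$$
On $\mathcal C_1$ we have $P(|Y|\le u)\lesssim u^{d_*-a}$ for all $u>0$, because $0<d_*-a\le s$. Since $d_*<1$, it follows for $u\le1$ that
$$
P(|X|\le u)\lesssim u^a\sum_{i\ge0}2^{i(a-1)}(2^iu)^{d_*-a}+u^b\lesssim u^{d_*}. \tag{A.15}
$$
The final bound is trivial for $u>1$.

For large $j$, define $D_j^0$ by the integral in (A.2) with $\Psi_0$ in place of $\Phi_Z$. After rescaling $t$ by $2^j$, two integrations by parts and (A.14) give $|D_j^0(u)|\lesssim2^{ja}\langle2^ju\rangle^{-2}$. By (A.15),
$$
ED_j^0(X)^2\lesssim2^{j(2a-d_*)} .
$$
Next, $|1/\Phi_Z(t)-1/\Psi_0(t)|\lesssim|t|^{2a-b}$ for large $|t|$, so $\int(D_j-D_j^0)^2\lesssim2^{j(4a-2b-1)}$. Using (A.1) and $Q_X(h)\lesssim h^a$, we get
$$
E(D_j-D_j^0)(X)^2\lesssim2^{j(3a-2b)}\le2^{j(2a-d_*)} .
$$
The finitely many remaining $D_j$ are bounded. Since $d_*\ne2a$, Minkowski's inequality gives $\operatorname{Var}(\hat\theta_1)\lesssim h^{-(2a-d_*)_+}/n$. Balancing this against $h^{2s}$ proves the upper bound.

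*Lower bounds.* Put $V_i(u):=w_{h_i}(\min\{|u|,|u-1|\})$ and $\bar w_h:=w_h\mathbf 1_{[-3/4,3/4]}$. By (A.14), Lemma A.1 applies to both $P_0$ and $P_1$ with $\rho=a$. Also $P(Z\le h)\gtrsim h^a$ and $P(Z\ge1-h)\gtrsim h^b$.

For (a), the case $d_*>2a$ follows from (A.5). Suppose $d_*<2a$ and take $\nu=h^s\psi_h$. Then $e=\nu\star g$ is supported in $[-2h,1+2h]$, and $|e|\lesssim h^{s+a}V_0$. Choose
$$
\mu:=\begin{cases}\bar w_h(\cdot-1)+\bar w_h(\cdot+1),&\text{if }d_*=b,\\ \bar w_h(\cdot-1)+h^s\bar w_h,&\text{if }d_*=a+s<b.\end{cases}
$$
In the second case $s<1$, so $h^s\bar w_h$ gives $[-u,u]$ mass $O(h^s\min\{1,u/h\})=O(u^s)$. The pair is thus admissible in both cases.

By (A.3), $f=\mu\star g$ is at least $ch^{d_*}V_0$ on $[-1/2,1/2]$, and at least $ch^aV_0\ge ch^{d_*}V_0$ on $[1/2,3/2]$. Hence $\int e^2/f\lesssim h^{2s+2a-d_*}$. Apply Lemma A.2 with $h=n^{-1/(2s+2a-d_*)}$.

For (b), take the admissible pair
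$$
\nu:=h^s(\delta_0-\phi_h),\qquad\mu:=\delta_0+\sum_{i\ge0}2^{-ia/2}\bar w_{h_i}(\cdot-1).
$$
Now $e=\nu\star g$ is supported in $[0,1+2h]$, and $|e|\lesssim h^s\sum_ih_i^aV_i$. We claim that
$$
f=\mu\star g\gtrsim\sum_{i\ge0}2^{-ia/2}h_i^aV_i\qquad\text{on }(0,3/2].
$$
On $[1/2,3/2]$ this follows from (A.3), as above. On $(0,1/2]$ it follows from the atom at zero, since $g(u)\gtrsim u^{a-1}\ge h_i^aw_{h_i}(u)$ for every $i$. By (A.4),
$$
\int e^2/f\lesssim h^{2s}\sum_{i\ge0}2^{ia/2}h_i^a\lesssim h^{2s+a}.
$$
Apply Lemma A.2 with $h=n^{-1/(2s+a)}$. All these hypotheses have uniformly bounded support. $\square$

### A.6 Proof for Section 3.4

**Corollary 1:** *Proof.* Projecting $T_n$ onto $[0,1]$ does not increase its MSE, so assume that $T_n\in[0,1]$. Its MSE is then continuous in $F_Y$ for the total variation metric. Each class $\mathcal C$ is convex and is a relatively open subset of a closed set of probability measures. It is therefore a Baire space.

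Suppose the conclusion fails. Then the relatively closed sets
$$
\{F\in\mathcal C:\ E_F\{T_n-\theta(F)\}^2\le k\varepsilon_n\text{ for all }n\},\qquad k=1,2,\dots,
$$
cover $\mathcal C$, so one of them has an interior point $F_0$. For some $\epsilon\in(0,1)$, that set contains $(1-\epsilon)F_0+\epsilon F$ for every $F\in\mathcal C$.

Given a sample from $F\star F_Z$, replace each observation independently, with probability $1-\epsilon$, by a draw from $F_0\star F_Z$. Compute $\{T_n-(1-\epsilon)\theta(F_0)\}/\epsilon$ from the new sample and average over the randomization. By linearity of $\theta$ and Jensen's inequality, the resulting estimator has MSE at most $k\varepsilon_n/\epsilon^2$ throughout $\mathcal C$. This contradicts $\varepsilon_n=o(\mathcal R_n(\theta,\mathcal C))$. $\square$
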